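# Sharp Complexity Bounds for Derivative-Free Optimization under Noise and Spatially Coupled Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial drift that is the same at every query point can be removed by adding time columns to an interpolation model. We study drift that also depends on the query point. The task is to find a stationary point of a smooth nonconvex function on $\mathbb R^n$ from $T$ sequential values, each corrupted by Gaussian noise and by a drift field controlled by a known temporal kernel. We determine the minimax accuracy up to constant factors for every kernel satisfying a local regularity condition, provided $n\ge C\log^2(T+1)$. The answer is a count of the disjoint time windows on which a scalar regression problem can be solved. For coupled polynomial drift of degree $p$, the cost of accuracy $\varepsilon$ jumps at an explicit threshold from the static order $n^2\varepsilon^{-6}$ to $n^2\varepsilon^{-(4p+6)}$. Affine drift therefore already gives the exponent $10$. We also show that, for every problem class on a countable domain, unrestricted coupled polynomial drift is equivalent, up to logarithmic factors, to a drift-free model that charges for rounds of adaptivity.

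## 1. Introduction

An instrument that is correct on the day of its calibration need not age at the same rate at all of its settings. An experimenter who optimizes with such an instrument sees a response surface that changes shape during the experiment. Yao and Xie [16] developed TOBYQA, a derivative-free optimization (DFO) method whose gradient estimate is exactly invariant under a drift $\beta t$. Their benchmark also contains a spatially coupled channel of the form $f(x)+t\,h(x)$. Their drift-recovery theorems do not cover this channel, and it has their lowest solve rate. They list polynomial time columns and moving objectives among their open questions.

We ask what such drift must cost, whatever method is used. At each time $t=1,\dots,T$, a possibly randomized method chooses one point $x\in\mathbb R^n$ and observes

$$F(x,t)=f(x)+\mu(x,t)+\zeta_t, \tag{1.1}$$

where the $\zeta_t$ are independent $\mathcal N(0,\sigma^2)$ variables and the drift $\mu$ does not react to the queries. The method then returns a point $\hat x$ and is judged by $\mathbb E\|\nabla f(\hat x)\|$. The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. For a target accuracy $\varepsilon$ put

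$$K=\frac{L\Delta}{\varepsilon^2},\qquad N=\frac{n^2\sigma^2L^2}{\varepsilon^4}. \tag{1.2}$$

Without drift, gradient descent takes about $K$ steps, and estimating each gradient takes about $n+N$ values.

For static channels, the upper bound $O(n^2\varepsilon^{-6})$ appears in [1]. Lower bounds for stationarity rest on chains of hidden directions [2, 3]. Such bounds are also known for parallel queries [17], for stochastic zeroth-order oracles [15], and for exact oracles in fixed dimension [8, 9]. Ordering experiments to cancel a common trend is classical [5], and direct search has been analysed for time-varying objectives [13]. Three works are closer to our setting. Prokhorov et al. [12] give upper and lower bounds for strongly convex DFO with Markovian noise that may depend on the query point. Chandak et al. [4] analyse stochastic approximation under long-range dependence. Loginov et al. [11] determine the accuracy floor caused by a time-independent Lipschitz error in convex problems. We know of no earlier matching bounds for (1.1) with nonconvex $f$, even when $\mu=t\,h(x)$.

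Coupling creates two difficulties. First, what has been learned about the drift at one iterate may be useless at the next, so the method has to recalibrate after each step. Second, a method may run many calibrations at once and revisit old points on any schedule. A lower bound must exclude all such schedules with a drift chosen before the run.

Our main result, Theorem 4.4, reduces the problem to a count. Call a time interval *resolving* if it has length at least $n$ and an unknown constant can be estimated on it to accuracy $\varepsilon$, in the presence of scalar drift and white noise of variance $N\varepsilon^2$. If $\{1,\dots,T\}$ contains $K$ disjoint resolving intervals, an explicit method reaches accuracy $O(\varepsilon)$. If it does not, and $K\ge1$, no method reaches accuracy $c\varepsilon$. The second statement needs $n\ge C\log^2(T+1)$ and a local regularity condition that is automatic for polynomial drift.

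For $\mu=\sum_{j=1}^p t^jh_j(x)$ with Lipschitz coefficients, the count gives two regimes (Theorem 5.1). If a static run ends before the gradient of the drift reaches order $\varepsilon$, the cost has order $(n+N)K$. If every term of the drift exceeds that level first, the cost has order

$$nK+NK^{2p+1}. \tag{1.3}$$

Theorem 5.5 explains the power $2p+1$ without reference to smooth objectives. With unrestricted coefficients, the drifting channel is equivalent, up to logarithms, to a static one in which batches of sizes $N_1,N_2,\dots$ cost $\bigl(\sum_kN_k^{1/(2p+1)}\bigr)^{2p+1}$.

Throughout, $n\ge2$ and $L,\Delta,\sigma>0$. The constants $c,C$ are positive and absolute, and $c_p,C_p$ depend only on $p$. Vector norms are Euclidean, and $\operatorname{Lip}$ denotes the Lipschitz constant in $x$.

## 2. The Windowed Descent Algorithm

### 2.1. The Drift Class and the Window Weights

**Assumption 2.1 (Objective).** The function $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.

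**Assumption 2.2 (Drift).** The field $\mu$ is deterministic, or random and independent of the noise and of the method's random seed. For a known positive semidefinite $\Gamma\in\mathbb R^{T\times T}$ and a known integer $p\ge0$,

$$\mathbb E\operatorname{Lip}\Bigl(\sum_ta_t\mu(\cdot,t)\Bigr)^2\le a^\top\Gamma a\qquad\text{for all }a\in\mathbb R^T, \tag{2.1}$$

$$\mathbb E\sup_x|\partial^{p+1}\mu(x,t)|^2\le\sigma^2n^{-2p-2}\qquad\text{for all }t\le T-p-1, \tag{2.2}$$

where $\partial$ is the forward difference in $t$.

Condition (2.1) says which weighted time averages make the slope of the drift small. Condition (2.2) says that over $O(n)$ consecutive queries the drift is polynomial in time, up to the noise level. Neither bounds the size of $\mu$ itself. For example, $\mu=t\,h(x)$ with $\operatorname{Lip}h\le\beta$ satisfies both, with $p=1$ and $\Gamma_{st}=\beta^2st$.

A *window* is a set $I$ of consecutive times. Define

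$$v_\varepsilon(I)=\min\Bigl\{a^\top\Gamma a+N\varepsilon^2\|a\|^2:\ \operatorname{supp}a\subseteq I,\ \sum_ta_t=1\Bigr\}. \tag{2.3}$$

The minimizer is the vector of generalized least-squares weights for estimating a constant, and $1/v_\varepsilon(I)=\mathbf 1^\top(\Gamma_{II}+N\varepsilon^2\mathrm{Id})^{-1}\mathbf 1$. Fix a factorization $\Gamma_{st}=\psi_s^\top\psi_t$ with $\psi_t\in\mathbb R^r$. The ridge regression identity gives

$$\frac{\varepsilon^2}{v_\varepsilon(I)}=\min_{b\in\mathbb R^r}\Bigl\{\frac1N\sum_{t\in I}(1-\psi_t^\top b)^2+\varepsilon^2\|b\|^2\Bigr\}. \tag{2.4}$$

**Definition 2.3.** A window $I$ is *$\varepsilon$-resolving* if $|I|\ge n$ and $v_\varepsilon(I)\le\varepsilon^2$. Let $W(\varepsilon)$ be the largest number of disjoint $\varepsilon$-resolving windows in $\{1,\dots,T\}$, and put

$$\varepsilon_*=\min\Bigl\{\sqrt{L\Delta},\ \inf\{\varepsilon>0:W(\varepsilon)\ge L\Delta/\varepsilon^2\}\Bigr\}.$$

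A resolving window remains resolving when $I$ or $\varepsilon$ is enlarged, so a greedy scan computes $W(\varepsilon)$. Taking $b=0$ in (2.4) shows that a resolving window has length at least $\max\{n,N\}$.

### 2.2. The Gradient Estimate

Fix a window $I$, its weights $a$ from (2.3), a center $x$, and the radius $\delta=\varepsilon/L$. Draw a uniformly random orthonormal basis, and let $\mathcal U$ consist of its $n$ vectors and their negatives. The central-difference gradient of a function $\varphi$ is

$$\mathcal S\varphi=\frac1{2\delta}\sum_{u\in\mathcal U}\varphi(x+\delta u)\,u.$$

We want to compute $\sum_ta_t\mathcal S(f+\mu(\cdot,t))$, which involves $2n$ values at each time. We predict these values and correct the prediction with one random reading, in the manner of the control variates of [7].

Put $\ell=2n(p+1)$. Cut $I$ into blocks of length $2\ell$, truncating the last block if necessary, and add one warm-up block immediately before $I$. In each block a fair coin assigns the two halves the following roles.

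- In the *pilot* half, make $p+1$ passes through the points $x+\delta u$, $u\in\mathcal U$, in a fixed order.
- In the *correction* half, query $x+\delta U_t$, where the $U_t$ are independent and uniform on $\mathcal U$.

For $t\in I$, let $q_u(t)$ be the value at $t$ of the polynomial of degree at most $p$ that interpolates the pilot readings at $x+\delta u$ from the preceding block. Let $\chi_t$ equal one in correction halves and zero in pilot halves, and let $F_t$ be the reading at time $t$. The estimate is

$$\hat g=\sum_{t\in I}a_t\Bigl[\frac1{2\delta}\sum_{u\in\mathcal U}q_u(t)\,u+\frac{2n}{\delta}\chi_t\bigl(F_t-q_{U_t}(t)\bigr)U_t\Bigr]. \tag{2.5}$$

### 2.3. Algorithm Summary

**Algorithm 2.1. Windowed Descent**

*Input:* $\varepsilon,L,\sigma,\Gamma,p$.

1. Find $W(\varepsilon)$ disjoint resolving windows. Keep every $(4p+5)$-th one, and call the kept windows $I_1,\dots,I_k$.
2. Set $x_1=0$. If $k=0$, return $x_1$.
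3. For $i=1,\dots,k$, compute $\hat g_i$ by (2.5) on $I_i$ with center $x_i$, and set $x_{i+1}=x_i-\hat g_i/L$.
4. Return a uniformly random one of $x_1,\dots,x_k$.

The $4(p+1)$ discarded windows before each kept window contain at least $2\ell$ times, so the warm-up blocks fit. Queries at unused times are arbitrary.

## 3. Theoretical Properties of a Time Window

We show that a resolving window suffices to recover a gradient, and that a window with large $v_\varepsilon$ can conceal one from every adaptive design.

### 3.1. Gradient Recovery

**Proposition 3.1.** Let Assumptions 2.1 and 2.2 hold, and let $x$ be determined before the warm-up block. Then

$$\mathbb E\|\hat g-\nabla f(x)\|^2\le C_p\bigl(\varepsilon^2+v_\varepsilon(I)\bigr).$$

*Proof.* Put $\mu_a=\sum_ta_t\mu(\cdot,t)$. We first bound the error of $\mathcal S(f+\mu_a)$ by the Poincaré argument that is also used in [11]. Suppose that $\varphi$ is $G$-Lipschitz on the ball of radius $\delta$ about $x$. Then $u\mapsto(\varphi(x+\delta u)-\varphi(x-\delta u))/(2\delta)$ is odd and $G$-Lipschitz on the unit sphere, so its mean square is at most $G^2/(n-1)$. Hence $\mathbb E\|\mathcal S\varphi\|^2\le2G^2$.

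Condition on $x$ and $\mu$, and apply this bound to $\varphi(y)=f(y)-\nabla f(x)^\top y$ and to $\varphi=\mu_a$. With (2.1) we obtain

$$\mathbb E\|\mathcal Sf-\nabla f(x)\|^2\le2\varepsilon^2,\qquad\mathbb E\|\mathcal S\mu_a\|^2\le2a^\top\Gamma a. \tag{3.1}$$

Next consider the prediction errors

$$e_u(t)=f(x+\delta u)+\mu(x+\delta u,t)-q_u(t).$$

On two consecutive blocks starting at $t_0$, Newton's formula writes $\mu(y,t_0+s)$ as a polynomial of degree at most $p$ in $s$ plus the remainder

$$\sum_{i=0}^{s-p-1}\binom{s-1-i}{p}\partial^{p+1}\mu(y,t_0+i).$$

Since $s<4\ell$, condition (2.2) bounds the $L^2$ norm of the supremum of this remainder over $y$ by $(4\ell/n)^{p+1}\sigma\le C_p\sigma$. The interpolation nodes are $2n$ apart, so the Lagrange weights at $t$ are at most $(2\ell/n)^p$ in absolute value. Interpolation reproduces the polynomial part exactly. Therefore $\mathbb E\,e_u(t)^2\le C_p\sigma^2$.

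Define

$$\bar e_t=\frac1{2\delta}\sum_ue_u(t)\,u,\qquad\nu_t=\frac n\delta\bigl(e_{U_t}(t)+\zeta_t\bigr)U_t-\bar e_t,$$

where $U_t$ is drawn at pilot times too but not used there. Then $\mathbb E\|\bar e_t\|^2\le C_pn\sigma^2/\delta^2$ and $\mathbb E\|\nu_t\|^2\le C_pn^2\sigma^2/\delta^2$. Since $\sum_t a_t=1$,

$$\hat g-\mathcal S(f+\mu_a)=\sum_{\text{blocks }\mathcal B}\ \sum_{t\in\mathcal B}a_t\bigl[(2\chi_t-1)\bar e_t+2\chi_t\nu_t\bigr].$$

Condition on $\mu$, the basis, and the history before a block. The errors $e_u(t)$ in that block are then fixed, and $2\chi_t-1$ has mean zero. The $\nu_t$ have mean zero and are independent of each other and of the coin. The block sums are thus martingale differences. Applying Cauchy–Schwarz to the $\bar e_t$ terms within each block gives

$$\mathbb E\|\hat g-\mathcal S(f+\mu_a)\|^2\le\sum_ta_t^2\bigl(2\ell\,\mathbb E\|\bar e_t\|^2+2\,\mathbb E\|\nu_t\|^2\bigr)\le C_p\frac{n^2\sigma^2}{\delta^2}\|a\|^2.$$

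Finally, $n^2\sigma^2/\delta^2=N\varepsilon^2$. Combining this bound with (3.1) and (2.3) proves the claim. ∎

### 3.2. Gradient Concealment

**Lemma 3.2.** Let $g$ be a Gaussian vector in $\mathbb R^m$ whose precision matrix has at least $m/2$ eigenvalues not exceeding $3m/2$. Then $\mathbb P(\|g-z\|\le1/4)\le e^{-m/6}$ for every $z\in\mathbb R^m$.

*Proof.* Project onto the span of $d=\lceil m/2\rceil$ such eigenvectors. The projected density is at most $(3m/(4\pi))^{d/2}$. A $d$-dimensional ball of radius $1/4$ has volume at most $(2\pi e/(16d))^{d/2}$. The product is at most $(3e/16)^{m/4}\le e^{-m/6}$. ∎

In the next experiment the signal and the drift multiply the same spatial feature. This device also appears in the Markovian lower bound of [12].

**Proposition 3.3.** Let $n/2\le m\le n$, $0<c_2\le1/8$ and $0<c_1\le c_2/2$. Let $g\in\mathbb R^m$ and $Z\in\mathbb R^{m\times r}$ have independent $\mathcal N(0,1/m)$ entries. Suppose that at the times $t\in I$ one observes

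$$y_t=\frac\varepsilon L\,u_t^\top(c_1\varepsilon g+c_2Z\psi_t)+\zeta_t, \tag{3.2}$$

where $u_t$ depends on the earlier observations and $\|u_t\|\le4$. If $|I|\le m/2$ or $v_\varepsilon(I)>\varepsilon^2$, then every $z$ computed from the observations satisfies $\mathbb P(\|z-g\|\le1/4)\le e^{-m/6}$.

*Proof.* Given the observations, the $u_t$ are known and the log-likelihood is quadratic in $(g,Z)$. The posterior is therefore Gaussian. The marginal posterior precision of $g$ is a Schur complement $m\,\mathrm{Id}+\Lambda$, where

$$w^\top\Lambda w=\min_Z\Bigl\{m\|Z\|_F^2+\frac{\varepsilon^2}{L^2\sigma^2}\sum_{t\in I}\bigl(u_t^\top(c_1\varepsilon w+c_2Z\psi_t)\bigr)^2\Bigr\}.$$

For any $b\in\mathbb R^r$, the choice $Z=-(c_1\varepsilon/c_2)wb^\top$ gives

$$0\preceq\Lambda\preceq\frac{c_1^2}{c_2^2}\,m\varepsilon^2\|b\|^2\,\mathrm{Id}+\frac{c_1^2n^2}{N}\sum_{t\in I}(1-\psi_t^\top b)^2u_tu_t^\top.$$

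If $|I|\le m/2$, taking $b=0$ shows that $\operatorname{rank}\Lambda\le m/2$. Otherwise take the minimizer $b$ in (2.4). Since $c_1^2/c_2^2\le1/4$ and $16c_1^2n^2\le m^2/4$,

$$\operatorname{tr}\Lambda\le\frac{m^2}4\cdot\frac{\varepsilon^2}{v_\varepsilon(I)}<\frac{m^2}4.$$

In both cases at least $m/2$ eigenvalues of $\Lambda$ are at most $m/2$. Apply Lemma 3.2 to the posterior. ∎

## 4. Convergence and Complexity Analysis

### 4.1. The Upper Bound

**Theorem 4.1.** Under Assumptions 2.1 and 2.2, the output of Algorithm 2.1 satisfies

$$\mathbb E\|\nabla f(\hat x)\|^2\le C_p\Bigl(\varepsilon^2+\frac{L\Delta}{1+W(\varepsilon)}\Bigr).$$

*Proof.* If $k=0$, then $1+W(\varepsilon)\le4p+5$, and the claim follows from $\|\nabla f(0)\|^2\le2L\Delta$. Otherwise $k\ge(1+W(\varepsilon))/(8p+10)$. Smoothness gives

$$f(x_{i+1})\le f(x_i)-\frac1{2L}\|\nabla f(x_i)\|^2+\frac1{2L}\|\hat g_i-\nabla f(x_i)\|^2.$$

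Summing over $i$ and using Proposition 3.1 yields $\mathbb E\|\nabla f(\hat x)\|^2\le2L\Delta/k+C_p\varepsilon^2$. ∎

### 4.2. A Hard Objective

As in [3], we build a chain of hidden vectors that must be found in order. Here the chain needs a further property. Until it is found, each vector protected by the drift must enter the readings linearly and with a bounded coefficient, as in (3.2), even at distant queries. We obtain this by arranging the chain as a search tree whose higher levels record progress at coarser scales.

Let $Q\ge2$ be a power of two, let $J=2\log_2Q$, and suppose that $n\ge2J$. Split $x\in\mathbb R^n$ into blocks $x^0,\dots,x^J$. Blocks $1,\dots,J$ have dimension $m'=\lfloor n/(2J)\rfloor$, and block $0$ has dimension $m=n-Jm'\ge n/2$. Put

$$B=10^6,\qquad R_j=2^{3j/10},\qquad\gamma_j=B\,2^{2j/5},\qquad z_j=x^j/R_j.$$

Build a binary tree whose internal vertices, called *nodes*, have levels. The root has level $J$.

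- A node of even level $j\ge2$ has a node of level $j-1$ as its left child and a leaf as its right child.
- A node of odd level $j$ has two nodes of level $j-1$ as its children.
- A node of level $0$ has two leaves as its children.

There are $M=3Q-2$ nodes, of which $Q$ have level $0$. Number the nodes $1,\dots,M$ in in-order and the leaves $0,\dots,M$ from left to right. The root is node $M$. Write $j(v)$ for the level of node $v$. We use three facts.

- **(T1)** The path to leaf $k$ makes its last right turn at node $k$ if $k\ge1$, and its last left turn at node $k+1$ if $k<M$.
- **(T2)** The subtree of a level-$j$ node contains at most $2^{(j-i+1)/2}$ nodes of level $i$.
- **(T3)** If leaf $k<M$ lies below a level-$j$ node, then $j(k+1)\le j+2$.

Fact (T1) holds for every in-order numbering. Fact (T2) holds because the number of nodes doubles only at odd levels. Fact (T3) follows from (T1), since every odd-level node is a left child.

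Attach to each node $v$ a vector $g_v$ with the dimension of block $j(v)$. Let $A(s)=\cos^2(2\pi s)$ for $s\le1/4$ and $A(s)=0$ for $s>1/4$. Define the switch

$$s_v(x)=A\bigl(\|z_{j(v)}-g_v\|\bigr).$$

It has a Lipschitz gradient. Since $(A')^2=16\pi^2A(1-A)$, a switch of level $j$ satisfies

$$8\pi^2\min\{s_v,1-s_v\}\le R_j^2\|\nabla s_v\|^2\le4\pi^2,\qquad\|\nabla^2s_v\|\le CR_j^{-2}\ \text{ a.e.} \tag{4.1}$$

Consider the random walk from the root that turns right at node $v$ with probability $s_v(x)$. Let $\rho_v(x)$ and $\lambda_k(x)$ be the probabilities that it reaches node $v$ and leaf $k$.

Fix a smooth function $\phi_0$ with $0\le\phi_0'\le1$ that is the identity on $[0,3]$ and constant on $[4,\infty)$. Put $\phi(z)=\phi_0(\|z\|)z/\|z\|$. This map is $1$-Lipschitz, has norm at most $4$, and has second derivative bounded independently of the dimension. With $P_k=\sum_{v\le k}\gamma_{j(v)}$, define the leaf functions

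$$H_k(x)=-P_k-R_{j(k+1)}\,g_{k+1}^\top\phi(z_{j(k+1)})\quad(k<M),\qquad H_M=-P_M.$$

The unscaled objective, and the unscaled drift for vectors $\xi_v\in\mathbb R^m$, are

$$\bar f(x)=\sum_{j=0}^J\frac{R_j}2\|z_j\|^2+\sum_{k=0}^M\lambda_kH_k,\qquad\bar\mu_\xi(x)=-\sum_{j(v)=0}\lambda_{v-1}\,\xi_v^\top\phi(z_0). \tag{4.2}$$

**Lemma 4.2.** There is an absolute constant $C_0\ge2$ such that the following hold whenever $\|g_v\|\le2$ for all $v$.

(i) $\operatorname{Lip}\nabla\bar f\le C_0$ and $\bar f(0)-\inf\bar f\le C_0Q$.

(ii) Each of $\sup|\bar\mu_\xi|$, $\operatorname{Lip}\bar\mu_\xi$ and $\operatorname{Lip}\nabla\bar\mu_\xi$ is at most $C_0\max_v\|\xi_v\|$.

(iii) If $s_M(x)<1/2$, then $\|\nabla\bar f(x)\|\ge1/10$.

*Proof.* For a node $v$ of level $j$, let $D_v(x)$ be the expected leaf value for the walk started at its left child, minus that for the walk started at its right child. Leaves on the left have index at most $v-1$, and leaves on the right have index at least $v$. By (T3), the terms involving $\phi$ in these leaves are at most $8R_{j+2}\le16R_j$ in absolute value. By (T2), the constants $P_k$ in the subtree differ by at most

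$$\sum_{i\le j}2^{(j-i+1)/2}\gamma_i\le21.5\,B\,2^{j/2}.$$

Since $P_v-P_{v-1}=\gamma_j$, it follows that

$$\gamma_j/2\le D_v\le22B\,2^{j/2}. \tag{4.3}$$

*Parts (i) and (ii).* Regard $\Phi=\sum_k\lambda_kH_k$ as a polynomial in the variables $s_v$ and $H_k$. It is affine in each, with $\partial\Phi/\partial s_v=-\rho_vD_v$ and $\partial\Phi/\partial H_k=\lambda_k$. The $\rho_v$ on one level sum to at most one.

A mixed derivative in $s_u,s_v$ vanishes unless one node, say $u$, is an ancestor of the other. In that case it equals $\pm D_v$ times the product defining $\rho_v$ with the factor for $u$ deleted. For fixed levels of $u$ and $v$, these products sum to at most two. Likewise, the mixed derivatives in $s_u,H_k$ have absolute sum at most two over all leaves $k$ and all nodes $u$ of one level. Also $\|\nabla H_k\|\le2$ and $\|\nabla^2H_k\|\le C$. The chain rule, (4.1) and (4.3) now give, almost everywhere,

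$$\|\nabla^2\Phi\|\le C\Bigl(\sum_{i\ge j\ge0}\frac{2^{j/2}}{R_iR_j}+\sum_{i\ge0}\frac1{R_i}+1\Bigr)\le C.$$

The double series converges because $2^{j/2}R_j^{-2}=2^{-j/10}$. The gradient of $\Phi$ is locally Lipschitz, so this bounds its Lipschitz constant. The quadratic part of $\bar f$ has Hessian norm at most one. Finally, $\bar f(0)\le0$ and $\bar f\ge-P_M-8R_J\ge-CQ$. This proves (i).

For (ii), normalize $\max\|\xi_v\|=1$. The function $\bar\mu_\xi$ has the same form as $\Phi$, with leaf functions bounded by $4$ and differences $|D_v|\le8$. The same Hessian bound applies, and the gradient norm is at most $1+16\pi\sum_jR_j^{-1}$.

*Part (iii).* We may assume that $\|\nabla\bar f(x)\|\le1$. The gradient in block $j$ is

$$\nabla_{x^j}\bar f=z_j-\sum_{j(v)=j}\rho_vD_v\nabla_{x^j}s_v-\sum_{j(v)=j}\lambda_{v-1}\,\phi'(z_j)^\top g_v. \tag{4.4}$$

Follow the path from the root that turns right exactly when $s_v\ge1/2$. Let $\eta_j=\min\{s_v,1-s_v\}$ at its node $v$ of level $j$. We prove by downward induction along the path that

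$$\eta_j\le10B^{-2}2^{-j/5}. \tag{4.5}$$

Suppose that (4.5) holds above level $j$. The random walk leaves the path before level $j$ with probability at most $\sum_{i>j}\eta_i\le70B^{-2}2^{-j/5}$. Hence $\rho_v\ge1/2$. By (4.1) and (4.3), the other nodes of level $j$ contribute to the first sum in (4.4) a vector of norm at most

$$70B^{-2}2^{-j/5}\cdot22B\,2^{j/2}\cdot2\pi R_j^{-1}\le0.01. \tag{4.6}$$

If $\eta_j=0$, then (4.5) is trivial. Otherwise $\|z_j\|\le9/4$. The last sum in (4.4) has norm at most two, so

$$\frac{\gamma_j}4\|\nabla s_v\|\le1+\frac94+2+0.01<6.$$

By (4.1), $\eta_j\le576R_j^2/(8\pi^2\gamma_j^2)$, which implies (4.5).

Since $s_M<1/2$, the path ends at a leaf $k<M$, and (4.5) gives $\lambda_k\ge1-80B^{-2}$. By (T1), the path turns left at $v=k+1$. Thus $s_v<1/2$, which means $\|z_j-g_v\|>1/8$ for $j=j(v)$. Because $D_v>0$ and $A$ is nonincreasing,

$$-\rho_vD_v\nabla_{x^j}s_v=\theta\,(z_j-g_v)$$

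for some $\theta\ge0$, with $\theta=0$ if $\|z_j\|>3$. By (4.4) and (4.6), the block gradient differs from

$$z_j-\phi'(z_j)^\top g_v+\theta\,(z_j-g_v)$$

by at most $0.01+320B^{-2}<0.02$. If $\|z_j\|\le3$, this vector equals $(1+\theta)(z_j-g_v)$ and has norm greater than $1/8$. If $\|z_j\|>3$, its norm exceeds one. Both cases give (iii). ∎

### 4.3. The Lower Bound

The drift in the lower bound is more regular in space than (2.1) requires. To record this, define

$$\|\varphi\|_\varepsilon=\max\Bigl\{\frac L\varepsilon\sup|\varphi|,\ \operatorname{Lip}\varphi,\ \frac\varepsilon L\operatorname{Lip}\nabla\varphi\Bigr\}.$$

**Theorem 4.3.** Suppose that $n\ge C\log^2(T+1)$, $K\ge1$ and $W(\varepsilon)<K$. For every randomized method using $T$ queries, there are an $f$ satisfying Assumption 2.1 and a field $\mu$, independent of the noise and the seed, such that

$$\mathbb P\bigl(\|\nabla f(\hat x)\|\ge c\varepsilon\bigr)\ge\frac12$$

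and

$$\mathbb E\Bigl\|\sum_ta_t\mu(\cdot,t)\Bigr\|_\varepsilon^2\le a^\top\Gamma a\qquad\text{for all }a\in\mathbb R^T. \tag{4.7}$$

If $r\le n$, the field can be chosen deterministic, of the form $\mu(x,t)=\sum_{j=1}^r\psi_{t,j}\tilde h_j(x)$ with $\|\tilde h_j\|_\varepsilon\le1$.

*Proof.* **A partition of time.** Single times are not resolving. Starting from $t=1$, cut $\{1,\dots,T\}$ greedily into maximal nonresolving windows. The union of two consecutive pieces is resolving, so there are at most $2W(\varepsilon)+1$ pieces. Each has $v_\varepsilon>\varepsilon^2$ or length less than $n$. Cut those of the second kind into at most five windows of length at most $n/4$.

Treat the output as a query at time $T+1$ that receives no reply, and append the piece $\{T+1\}$. We obtain consecutive pieces $I_1,\dots,I_S$ with $2\le S\le\min\{16K,T+1\}$. Let $Q$ be the least power of two with $Q\ge S$, so that $Q\le\min\{32K,2T+2\}$. Use the tree of Section 4.2, and let $v_1<\dots<v_Q$ be its level-zero nodes. If the constant in the dimension hypothesis is large, then $m\ge m'\ge C'\log(T+1)$ for any prescribed absolute constant $C'$.

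**The random instance.** Draw the $g_v$ independently, each centered Gaussian with covariance equal to the identity divided by its dimension. For each level-zero node, draw an independent $Z_v\in\mathbb R^{m\times r}$ with independent $\mathcal N(0,1/m)$ entries. Put $\delta=\varepsilon/L$, $c_1=1/(32C_0)$, $c_2=1/(4C_0)$, and

$$f(x)=c_1\varepsilon\delta\,\bar f(x/\delta),\qquad\mu(x,t)=c_2\delta\,\bar\mu_{\xi(t)}(x/\delta),\qquad\xi_v(t)=Z_v\psi_t.$$

Fix vectors $g_v$ of norm at most two. By Lemma 4.2(i), $f$ satisfies Assumption 2.1. With $\psi_a=\sum_ta_t\psi_t$, Lemma 4.2(ii) gives

$$\Bigl\|\sum_ta_t\mu(\cdot,t)\Bigr\|_\varepsilon\le\frac14\max_v\|Z_v\psi_a\|. \tag{4.8}$$

Jensen's inequality and $\mathbb E\,e^{\chi_m^2/4}=2^{m/2}$ give

$$\mathbb E\max_v\|Z_v\psi_a\|^2\le\frac4m\log\bigl(Q\,2^{m/2}\bigr)\|\psi_a\|^2\le16\,a^\top\Gamma a.$$

This proves (4.7). If every $Z_v$ has operator norm at most $4$, then (4.8) gives (4.7) with the $Z_v$ fixed. In that case Lemma 4.2(ii), applied to the $j$-th columns of the $Z_v$, gives the functions $\tilde h_j$.

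By Gaussian concentration, $\mathbb P(\|g_v\|>2)\le e^{-m'/2}$. The operator norm of an $m\times r$ standard Gaussian matrix exceeds $\sqrt m+\sqrt r+s$ with probability at most $e^{-s^2/2}$ [6]. Hence $\mathbb P(\|Z_v\|>4)\le e^{-m/2}$ when $r\le n$.

**A reference run.** We use the standard comparison with a truncated oracle; see, for example, [3, 15]. Fix the method's seed. At times $t\in I_i$, answer its queries with the version of (1.1) in which all switches $s_v$ with $v\ge v_i$ are replaced by zero, in both $f$ and $\mu$. Say that a *hit* occurs if some query $x_t$ with $t\in I_i$ has $s_v(x_t/\delta)>0$ for some $v\ge v_i$.

By (T1), only the leaves $k<v_i$ can have positive weight during $I_i$. The replies through the end of $I_i$ therefore do not involve $g_v$ for $v>v_i$. For each such $v$ and each $t\in I_i$, Lemma 3.2 bounds the probability of a hit by $e^{-m'/6}$.

For $v=v_i$, condition on all $g_u,Z_u$ with $u<v_i$ and on all replies before $I_i$. The pair $(g_{v_i},Z_{v_i})$ still has its prior law. After known terms are subtracted, each reply during $I_i$ has the form (3.2), with

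$$u_t=-\lambda_{v_i-1}\,\phi(z_0)$$

evaluated at $x_t/\delta$ using the truncated switches. This vector is determined by the conditioning and the earlier replies, and its norm is at most $4$. Proposition 3.3 bounds the probability of a hit at each $t\in I_i$ by $e^{-m/6}$. On the last piece there are no replies, and Lemma 3.2 gives the same bound.

The probability of any hit is thus at most $(T+1)Me^{-m'/6}$. Since $M\le6(T+1)$, a large $C'$ ensures that the following hold together with probability at least $1/2$: there is no hit, all $\|g_v\|\le2$, and, if $r\le n$, all $\|Z_v\|\le4$. This bound is uniform in the seed.

**The true run.** If there is no hit, induction on $t$ shows that the true run and the reference run coincide when they use the same noise. Since $M\ge v_S$, the output then has $s_M(\hat x/\delta)=0$. On the event just described, Lemma 4.2(iii) gives $\|\nabla f(\hat x)\|\ge c_1\varepsilon/10$. By averaging, we can fix admissible $g_v$, and also admissible $Z_v$ when $r\le n$, for which this has probability at least $1/2$. ∎

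### 4.4. Minimax Accuracy

Let $\mathcal R(T,\Gamma)$ be the infimum, over methods using $T$ queries, of the supremum of $\mathbb E\|\nabla f(\hat x)\|$ under Assumptions 2.1 and 2.2. Let $d_t\in\mathbb R^T$ be the coefficient vector of the difference $\partial^{p+1}$ at time $t$.

**Theorem 4.4 (Minimax accuracy).** For every $\Gamma$ we have $\mathcal R(T,\Gamma)\le C_p\varepsilon_*$. If in addition $n\ge C\log^2(T+1)$ and

$$\varepsilon_*^2\,d_t^\top\Gamma d_t\le\sigma^2L^2n^{-2p-2}\qquad\text{for all }t\le T-p-1, \tag{4.9}$$

then

$$c\,\varepsilon_*\le\mathcal R(T,\Gamma)\le C_p\,\varepsilon_*.$$

*Proof.* For the upper bound, apply Theorem 4.1 with $\varepsilon=2\varepsilon_*$. Either $W(\varepsilon)\ge K$ or $\varepsilon_*^2=L\Delta$, and both cases give the claim. For the lower bound, take $\varepsilon=\varepsilon_*/2$. Then $K\ge1$ and $W(\varepsilon)<K$, so Theorem 4.3 applies. Its field satisfies (2.1). Taking $a=d_t$ in (4.7) and using (4.9) shows that it also satisfies (2.2). ∎

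## 5. Complexity of Specific Drift Channels

For a kernel defined at all positive times, and for $K\ge1$, let $T_*(\varepsilon)$ be the least $T$ with $W(\varepsilon)\ge K$. By Theorem 4.1, this budget suffices for accuracy $C_p\varepsilon$. By Theorem 4.3, no smaller budget $T$ with $n\ge C\log^2(T+1)$ achieves accuracy $c\varepsilon$, provided (4.9) holds with $\varepsilon$ in place of $\varepsilon_*$.

### 5.1. Polynomial Drift

Let $1\le p\le n$ and $\beta_1,\dots,\beta_p>0$, and consider the deterministic drifts

$$\mu(x,t)=\sum_{j=1}^pt^jh_j(x),\qquad\operatorname{Lip}h_j\le\beta_j. \tag{5.1}$$

Take $\psi_t=(\beta_1t,\dots,\beta_pt^p)$. The deterministic field of Theorem 4.3 belongs to this class, and (4.9) is automatic. Conversely, by Cauchy–Schwarz, every drift (5.1) satisfies Assumption 2.2 with kernel $p\Gamma$. A window that is $\varepsilon$-resolving for $\Gamma$ is $\sqrt p\,\varepsilon$-resolving for $p\Gamma$. Thus $T_*(\varepsilon)$ governs the class (5.1) in both directions.

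**Theorem 5.1 (Two regimes).** Let $K\ge1$, $T_0=(n+N)K$ and $T_p=nK+NK^{2p+1}$. Then $T_0/2\le T_*(\varepsilon)\le C_pT_p$. Moreover:

(i) if $\beta_jT_0^j\le c_p\varepsilon$ for all $j$, then $T_*(\varepsilon)\le4T_0$;

(ii) if $\beta_jT_0^j\ge C_p\varepsilon$ for all $j$, then $T_*(\varepsilon)\ge c_pT_p$.

*Proof.* Put $k=\lceil K\rceil\le2K$. Resolving windows have length at least $(n+N)/2$, which gives $T_*\ge T_0/2$.

For the general upper bound, use $k$ consecutive windows of length $(p+1)d$, so that $T=k(p+1)d$. Each window splits into $d$ arithmetic progressions with $p+1$ terms and step $d$. The polynomial $q(t)=1-\psi_t^\top b$ has $q(0)=1$. Lagrange extrapolation from one progression to $t=0$ has weights at most $(T/d)^p$ in absolute value. By Cauchy–Schwarz on each progression,

$$\sum_{t\in I}q(t)^2\ge\frac d{p+1}\Bigl(\frac dT\Bigr)^{2p}=\frac d{(p+1)^{2p+1}k^{2p}}.$$

By (2.4), all $k$ windows are resolving when $d=\lceil n+(p+1)^{2p+1}Nk^{2p}\rceil$. Hence $T_*\le C_pT_p$.

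For (i), use $k$ consecutive windows of length $\lceil n+2N\rceil$. They end by time $4T_0$. Uniform weights in (2.3) give

$$v_\varepsilon(I)\le\sum_j\beta_j^2(4T_0)^{2j}+\varepsilon^2/2\le\varepsilon^2.$$

For (ii), suppose that $k$ disjoint resolving windows lie in $\{1,\dots,T\}$. At least $k/2$ of them have right endpoint $\tau\ge T_0/4$. For such a window, of length $w$, choose $b$ so that $1-\psi_t^\top b=(1-t/\tau)^p$. Then $|b_j|=\binom pj/(\beta_j\tau^j)$, and the hypothesis gives $\varepsilon^2\|b\|^2\le1/2$. By (2.4),

$$w\,(w/\tau)^{2p}\ge N/2.$$

Put $\alpha=1/(2p+1)$. Concavity gives

$$\tau^\alpha-(\tau-w)^\alpha\ge\alpha w\tau^{\alpha-1}\ge\alpha(N/2)^\alpha.$$

Summing over these disjoint windows yields $T^\alpha\ge(k/2)\,\alpha\,(N/2)^\alpha$. Together with $T\ge nk$, this proves (ii). ∎

**Remark 5.2 (A threshold in the accuracy).** Take $p=1$ and $N\ge n$. The two regimes meet at

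$$\varepsilon_\beta=(\beta_1n^2\sigma^2L^3\Delta)^{1/7}.$$

Above a constant multiple of $\varepsilon_\beta$, the budget has order $n^2\sigma^2L^3\Delta\,\varepsilon^{-6}$. Below another constant multiple, it has order $n^2\sigma^2L^5\Delta^3\varepsilon^{-10}$. A constant-factor gain in accuracy at this point thus multiplies the budget by order $K^2$. A spatially uniform affine drift has $\Gamma=0$ and never causes this jump.

**Remark 5.3 (Smooth drift and moving objectives).** The larger exponent does not require rough coefficients. Fix $\eta>0$, let $\varepsilon\le L$, and take $\beta_j=\eta\varepsilon/L$. The hard coefficients from Theorem 4.3 then have $\sup|h_j|$, $\operatorname{Lip}h_j$ and $\operatorname{Lip}\nabla h_j$ all at most $\eta$. Case (ii) still applies once $\eta T_0\ge C_pL$.

The count $W$ is also invariant under the reversal $t\mapsto T+1-t$. Theorem 5.1 therefore applies to a moving objective $f(x)+\sum_j(T+1-t)^jh_j(x)$, where the task is to find a stationary point of the objective in force at time $T+1$.

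### 5.2. Stationary Drift

**Proposition 5.4.** Let $K\ge1$ and $\Gamma_{st}=\kappa(|s-t|)$, where the sequence $\kappa$ is convex and decreases to zero. Put $\bar\kappa(w)=w^{-1}\sum_{i=0}^{w-1}\kappa(i)$, and let $w_\kappa(\varepsilon)$ be the least $w\ge1$ with $\bar\kappa(w)\le\varepsilon^2$. Then

$$K\max\{n,N,w_\kappa(2\varepsilon)\}\le T_*(\varepsilon)\le CK\max\{n,N,w_\kappa(\varepsilon/2)\}.$$

*Proof.* On a window of length $w$, uniform weights give $v_\varepsilon\le2\bar\kappa(w)+N\varepsilon^2/w$. This yields the upper bound.

For the lower bound it suffices to show that $a^\top\Gamma a\ge\bar\kappa(w)/2$ for all weights admissible in (2.3). The sequence $\kappa$ is a nonnegative combination of the triangles $(1-i/d)_+$, $d=1,2,\dots$, so we may assume that it is one triangle. In that case Cauchy–Schwarz gives

$$a^\top\Gamma a=\frac1d\sum_{s\in\mathbb Z}\Bigl(\sum_{t=s}^{s+d-1}a_t\Bigr)^2\ge\frac d{w+d}\ge\frac12\min\{1,d/w\}\ge\frac{\bar\kappa(w)}2.\qquad∎$$

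For the long-memory kernel $\kappa(i)=\beta^2(1+i)^{-\theta}$ with $0<\theta<1$, the budget has order $K\bigl(n+N+(\beta/\varepsilon)^{2/\theta}\bigr)$, with constants depending on $\theta$. With $p=0$, the regularity condition holds as soon as $2\beta^2\varepsilon^2\le\sigma^2L^2/n^2$.

### 5.3. Polynomial Drift as a Price on Adaptivity

We now drop every assumption on $f$. Let the queries lie in a countable set $\mathcal X$, and let $\mu=\sum_{j=1}^pt^jh_j(x)$ with $p\ge1$ and arbitrary functions $h_j$. Put $\alpha=1/(2p+1)$.

A *batched method* works without drift and has a fixed schedule $(m_k,N_k)$ with $m_k\ge1$. In round $k$ it uses the earlier rounds to choose at most $m_k$ pairs $(x,w)$, whose precisions $w>0$ sum to at most $N_k$. For each pair it receives an independent $\mathcal N(f(x),\sigma^2/w)$ reading. Its *cost* is

$$\sum_km_k+\Bigl(\sum_kN_k^\alpha\Bigr)^{1/\alpha}.$$

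**Theorem 5.5 (Equivalence with batching).**

(i) Every batched method of cost at most $c_pT$ can be simulated exactly with $T$ queries to the drifting channel, for all $f$ and all $h_j$.

(ii) There is a law for $(h_1,\dots,h_p)$, not depending on $f$, under which every $T$-query method can be simulated exactly by a batched method of cost at most $C_pT\log^{2p+1}(2T)$.

Consequently, for every class of objectives and every nonnegative loss depending on $f$ and the output, the minimax risks satisfy

$$\mathcal R^{\rm batch}\bigl(C_pT\log^{2p+1}(2T)\bigr)\le\mathcal R^{\rm drift}(T)\le\mathcal R^{\rm batch}(c_pT).$$

*Proof.* (i) For round $k$ put $b=((p+1)N_kT^{2p})^\alpha$ and $d=m_k+\lceil b\rceil$. Allot $(p+1)d$ consecutive times to this round. For small $c_p$, the total over all rounds is at most $T$.

Split these times into $d$ progressions of step $d$. Querying one point along a progression and extrapolating to $t=0$ gives an unbiased Gaussian reading of $f(x)$. Its precision is at least $w_0=(d/T)^{2p}/(p+1)$. Serve each request $(x,w)$ by averaging $\lceil w/w_0\rceil$ such readings, adding independent noise to reach the variance $\sigma^2/w$. The number of progressions needed is at most

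$$m_k+N_k/w_0=m_k+b^{2p+1}/d^{2p}\le d.$$

(ii) Let the $h_j(x)$ be independent $\mathcal N(0,V)$ variables with $V=4^p\sigma^2T^{2p}$. The readings at one point $x$ over a set $E$ of times have mean $f(x)\mathbf 1$ and a known covariance $\Sigma_E$. As in (2.4), their precision for $f(x)$ is

$$\mathcal I(E)=\sigma^2\mathbf 1^\top\Sigma_E^{-1}\mathbf 1=\min_{b\in\mathbb R^p}\Bigl\{\sum_{s\in E}\Bigl(1-\sum_jb_js^j\Bigr)^2+\frac{\sigma^2}V\|b\|^2\Bigr\}.$$

For nonempty $E\subseteq\{1,\dots,t\}$, the test polynomial $(1-s/t)^p$ gives

$$\mathcal I(E)\le\sum_{s\in E}\Bigl(\frac{t-s}t\Bigr)^{2p}+T^{-2p}\le\sum_{s\in E}\Bigl(\frac{t-s+1}t\Bigr)^{2p}. \tag{5.2}$$

Suppose that $x$ is queried at time $t$ after earlier visits $E$. By Gaussian conditioning, the new reading is a known affine function of the earlier readings at $x$ and of a fresh $\mathcal N(\omega f(x),\sigma^2)$ innovation. The Cholesky factorization of the covariance shows that $\omega^2=\mathcal I(E\cup\{t\})-\mathcal I(E)$.

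Let $Y_x$, $x\in\mathcal X$, be independent Brownian motions with mean $f(x)$ and variance $\sigma^2$ per unit time. The innovation can be generated as $1/\omega$ times the increment of $Y_x$ over $[\mathcal I(E),\mathcal I(E\cup\{t\})]$, or as pure noise if $\omega=0$. A batched reading of precision $w$ reveals the next $w$ units of $Y_x$, because the connecting Brownian bridge has a law that does not depend on $f$. It remains to buy these segments before they are needed.

After the query $x_t$ is chosen, run one round for each $i\ge0$ such that $2^i$ divides $t$. In that round, buy precision $(2^{i+1}/t)^{2p}$ at each of $x_{t-2^i+1},\dots,x_t$.

To see that this suffices, take $s\le t$ and choose $i$ with $2^i\le t-s+1<2^{i+1}$. The first multiple $t'\ge s$ of $2^i$ is at most $t$. The round for $i$ at time $t'$ bought, on behalf of query $s$, the precision

$$(2^{i+1}/t')^{2p}\ge\bigl((t-s+1)/t\bigr)^{2p}.$$

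By (5.2), every required increment is therefore available in time.

The round for $i$ at time $t$ has $N_k^\alpha\le2^{i+1}t^{\alpha-1}$. For fixed $i$, these terms sum to at most $2\int_0^Tu^{\alpha-1}du=2T^\alpha/\alpha$, and the rounds contain at most $T$ readings. There are at most $\log_2(2T)$ values of $i$, which gives the stated cost. The comparison of risks follows because the worst case over the $h_j$ is at least the average. ∎

**Remark 5.6.** A static method with $k$ iterations of $m$ unit-precision readings has cost of order $mk^{2p+1}$. A model that needs $n$ times as many readings per iteration is therefore worthwhile in this channel once it divides the number of iterations by more than order $n^{1/(2p+1)}$. This pulls in the opposite direction from the argument for small interpolation sets in [16], which concerns the bias from unmodelled curvature in time.

## 6. Conclusion

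We have determined the minimax accuracy of smooth nonconvex DFO under spatially coupled drift, up to constant factors, for known kernels satisfying (4.9) and dimensions $n\ge C\log^2(T+1)$. It is fixed by the number of disjoint windows on which a constant can be separated from scalar drift and noise. Recalibrating after every step is optimal, and no interleaving of calibrations improves the order. Polynomial drift has no effect on the order of the cost above an explicit accuracy threshold, and raises the exponent from $6$ to $4p+6$ below it. For arbitrary problem classes on countable domains, unrestricted polynomial drift amounts to a charge on adaptivity.

Several questions remain. The algorithm uses the kernel, and we do not know the cost of adapting to an unknown one. The lower bound does not cover dimensions below order $\log^2T$. It also uses drift that varies on the spatial scale $\varepsilon/L$, so channels with a prescribed spatial form, such as a multiple of $f$, may be cheaper. Finally, we do not know whether the logarithmic factor in Theorem 5.5 is necessary.
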